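# A Finite Promise CSP in NC Whose Sandwiches Are All P-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandwich of a pair of finite structures $\mathbb A\to\mathbb B$ is a possibly infinite structure $\mathbb S$ with $\mathbb A\to\mathbb S\to\mathbb B$. We construct a pair such that $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is in $\mathrm{NC}^2$, while $\mathrm{CSP}(\mathbb S)$ is P-hard for every sandwich $\mathbb S$. Hence, unless $\mathrm{NC}=\mathrm P$, the parallel analogue of the sandwich conjecture of Brakensiek and Guruswami is false. The proof encodes a computable sequence of finite structures in one finite template. As a second application we show that, unless every problem in P can be solved in polylogarithmic space, some finite promise CSP in P is neither in NC nor P-hard. The original conjecture, which concerns polynomial time, remains open.

## 1 Introduction

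For finite structures $\mathbb A\to\mathbb B$, the *promise constraint satisfaction problem* $\mathrm{PCSP}(\mathbb A,\mathbb B)$ asks to distinguish the inputs that map homomorphically to $\mathbb A$ from those that do not map to $\mathbb B$. Any algorithm for the CSP of a *sandwich* $\mathbb A\to\mathbb S\to\mathbb B$ solves this problem. Local consistency, linear programming and integer linear equations all solve promise CSPs in this way. The *sandwich conjecture* [7] states that every finite promise CSP in P has a sandwich whose CSP is in P (see also [10, Section 4.1]).

Several results determine which sandwiches are needed. Barto [2] showed that finite ones do not suffice unless P = NP. Guzmán-Pro [10] showed that sandwiches expressible in GMSNP solve no more than finite ones, whereas $\omega$-categorical sandwiches do solve more, again unless P = NP [14]. These results compare particular classes of sandwiches. In the positive direction, the technique is complete for first-order logic: a finite promise CSP solvable in this logic has a sandwich with a first-order definable CSP [13].

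The conjecture says that an algorithm gains nothing by accepting a class that is not closed under inverse homomorphisms. Guzmán-Pro [10, Lemma 17 and Question 18] described an algorithm that need not have this closure property, and asked whether a sandwich can always replace it. This suggests a more basic question.

**Question 1.** *Can a finite promise CSP be easier than the CSP of every one of its sandwiches?*

We show that it can, unless $\mathrm{NC}^2=\mathrm P$. Our two main results are the following.

- There is a finite promise CSP in $\mathrm{NC}^2$ such that every sandwich, finite or infinite, has a P-hard CSP (Theorem 9). This statement is unconditional.
- If P is not contained in polylogarithmic space, then there is a finite promise CSP in P that is neither in NC nor P-hard (Theorem 11). In contrast, every Boolean CSP is in $\mathrm{NC}^2$ or P-hard [1].

We do not settle the conjecture for polynomial time, nor Question 18 of [10]. We do show that the conjecture implies a uniformity principle for infinite families of promise CSPs (Corollary 12).

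All three results come from one construction (Theorem 8). It starts with a finite structure $\mathbb A$ and a computable sequence of finite structures $\mathbb D_1,\mathbb D_2,\dots$ to which $\mathbb A$ maps, and it produces a single finite template. To solve the resulting problem, it is enough to solve a linear system and to test against the first few $\mathbb D_j$, where the number of tests depends on the size of the input. A sandwich cannot use the size of the input, because once it accepts a structure it accepts all its homomorphic preimages. We prove that a sandwich must enforce all the $\mathbb D_j$ at once, or else have an NP-hard CSP.

The closest earlier work is that of Larrauri [12], who encodes tiling problems in finite templates by means of linear relaxations, and deduces undecidability of meta-problems and hardness of rounding. We also place a computation on the values of a linear relaxation. However, we need to control all homomorphisms from suitable instances to the right-hand structure, including those that do not come from a solution of the relaxation. Turning predicates on tuples into a finite template is in the spirit of [14], and Lemma 7 uses a simple case of the combinatorial gap argument of Barto and Kozik [3]. The PCP theorem is not needed.

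Section 2 contains background and two auxiliary lemmas. Section 3 gives the construction, and Section 4 gives the applications and two questions.

## 2 Preliminaries

Hardness always refers to logarithmic-space many-one reductions, and circuit classes are uniform. We write polyL for the class of languages decidable in space $(\log n)^{O(1)}$. Recall that $\mathrm{NC}^2\subseteq\mathrm{NC}\subseteq\mathrm P\cap\mathrm{polyL}$ [9]. Logarithms are in base 2.

### 2.1 CSPs and promise CSPs

All signatures are finite and relational. We write $A$ for the domain of $\mathbb A$, $R(\mathbb A)$ for the interpretation of a symbol $R$, and $\mathrm{CSP}(\mathbb S)$ for the class of finite structures $\mathbb X$ with $\mathbb X\to\mathbb S$. By compactness, $\mathbb S$ maps to a finite structure whenever all its finite substructures do.

A *finite template* is a pair of finite structures $\mathbb A\to\mathbb B$. An algorithm *solves* $\mathrm{PCSP}(\mathbb A,\mathbb B)$ if it accepts every $\mathbb X\to\mathbb A$ and rejects every $\mathbb X\not\to\mathbb B$. A reduction to this problem must send yes-instances to structures of the first kind and no-instances to structures of the second kind.

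A *pp-power* of $\mathbb S$ is a structure $\mathbb S'$ whose domain is a finite power of $S$ and whose relations have primitive positive definitions in $\mathbb S$. In this case $\mathrm{CSP}(\mathbb S')$ reduces to $\mathrm{CSP}(\mathbb S)$ in logarithmic space [4].

### 2.2 Horn formulas

Let $\mathbb H$ have domain $\{0,1\}$ and relations
$$\mathrm{True}=\{1\},\qquad \mathrm{False}=\{0\},\qquad \mathrm{Imp}=\{0,1\}^3\setminus\{(1,1,0)\}.$$
An instance of $\mathrm{CSP}(\mathbb H)$ is a Horn 3-CNF formula, and this problem is P-complete (see [1]). For $d\ge1$, let $\mathbb H_d$ have domain $\{0,\dots,d\}$ and relations
$$\mathrm{True}=\{0\},\qquad \mathrm{False}=\{d\},\qquad \mathrm{Imp}=\{(a,b,c): c\le\max(a,b)+1\}.$$
The map $1\mapsto0$, $0\mapsto d$ shows that $\mathbb H\to\mathbb H_d$. Truncation shows that $\mathbb H_{d+1}\to\mathbb H_d$.

In an instance $\mathbb Y$, the vertices in $\mathrm{True}(\mathbb Y)$ have *round* 0. The round of any other vertex $z$ is the least $i+1$ such that $(x,y,z)\in\mathrm{Imp}(\mathbb Y)$ for some $x,y$ of round at most $i$. It is $\infty$ if there is no such $i$.

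**Lemma 2.** *A finite structure $\mathbb Y$ maps to $\mathbb H_d$ if and only if every vertex in $\mathrm{False}(\mathbb Y)$ has round at least $d$. If $d\ge|Y|$, this is equivalent to $\mathbb Y\to\mathbb H$.*

*Proof.* By induction, a homomorphism to $\mathbb H_d$ sends each vertex to a number no larger than its round. Conversely, if the condition holds, then the round truncated at $d$ is a homomorphism. Finally, finite rounds are smaller than $|Y|$, and $\mathbb Y\to\mathbb H$ exactly when all vertices in $\mathrm{False}(\mathbb Y)$ have round $\infty$. □

### 2.3 Linear systems

A *system* $\Sigma$ is a finite set of variables together with equations of the forms $z=1$ and $z_1+z_2=z_3$. Variables may repeat within an equation. We denote by $\mathbf 2$ the system whose variables are $0$ and $1$ and whose equations are the true equations of these forms. A $0/1$ solution of $\Sigma$ thus sends the equations of $\Sigma$ to equations of $\mathbf 2$.

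Let $\mathbb Z_{(2)}$ be the ring of rationals with odd denominator, and let $\nu$ be the 2-adic valuation. An element of $\mathbb Z_{(2)}$ has a residue modulo each $2^k$, and hence binary digits, which we number from 0. We call $\Sigma$ *solvable* if it has a solution in $\mathbb Z_{(2)}$.

Determinants and ranks of integer matrices can be computed in $\mathrm{NC}^2$ [5, 15]. The next proof adapts Mulmuley's diagonal scaling [15] from ranks to valuations.

**Lemma 3.** *Solvability of systems is decidable in $\mathrm{NC}^2$. A solvable system with $n$ equations has a solution in $\mathbb Z_{(2)}$ in which every non-zero value $a$ satisfies $2^{\nu(a)}\le3^n$.*

*Proof.* Write the system as $Mx=b$. By computing ranks, we test solvability over $\mathbb Q$ and discard each row that depends on the earlier ones. So assume that $M$ has full row rank and at least one row. Each row of $(M\,|\,b)$ has $\ell_1$-norm at most 3, so each minor has absolute value at most $3^n$.

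For a matrix $N$ of full row rank, let $N_J$ be the square submatrix on a set $J$ of columns. Let $\mu(N)$ be the minimum of $\nu(\det N_J)$, and call $J$ *optimal* if it attains this minimum.

If the system is solvable, then each maximal minor of $(M\,|\,b)$ is a $\mathbb Z_{(2)}$-combination of maximal minors of $M$. Hence $\mu(M\,|\,b)=\mu(M)$. Conversely, suppose that this equality holds and let $J$ be optimal for $M$. By Cramer's rule, the solution supported on $J$ lies in $\mathbb Z_{(2)}$. Its non-zero entries are quotients of integer minors, so they satisfy the stated bound.

It remains to compute $\mu(N)$. If $N$ has $m$ columns, the Cauchy–Binet formula gives
$$\det\big(N\operatorname{diag}(t,t^2,\dots,t^m)N^{\top}\big)=\sum_J(\det N_J)^2\,t^{\sum_{i\in J}i}.$$
Fix an optimal $J_0$. By Cramer's rule, $N_{J_0}^{-1}N$ has entries in $\mathbb Z_{(2)}$, and the optimal sets are exactly the column bases of its reduction modulo 2. A matroid whose elements have distinct weights has a unique basis of minimum weight. So some coefficient of the polynomial receives a contribution from exactly one optimal set, and the least valuation of a coefficient is $2\mu(N)$. The coefficients are non-negative and have polynomially many bits. They can therefore be read off one integer determinant, obtained by substituting a large power of 2 for $t$. □

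## 3 Sequences of finite structures

Throughout this section, $\mathbb A$ is a non-empty finite $\tau$-structure, and $\mathbb D_1,\mathbb D_2,\dots$ is a computable sequence of finite $\tau$-structures with $\mathbb A\to\mathbb D_j$ for all $j$. We assume that $D_j\subseteq\{0,1\}^{\ell_j}$ for a computable sequence of positive integers $\ell_j$.

### 3.1 The template

We first fix some machines and an automaton.

For $R\in\tau$ of arity $r$, let $M_R$ be a deterministic Turing machine with one tape, whose cells are numbered $0,1,2,\dots$. Initially the head is on cell 0 and each cell holds $r$ bits, so the input consists of $r$ infinite binary words. Cut each word into consecutive *blocks* of lengths $\ell_1,\ell_2,\dots$. For $j=1,2,\dots$ in turn, $M_R$ checks that the $j$-th blocks of the $r$ words form a tuple of $R(\mathbb D_j)$, and it halts at the first failure. We use two properties of these machines.

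- If the first $j$ checks succeed, then $M_R$ does not halt within $j$ steps.
- There is a number $s(j)$, independent of $R$ and of the input, such that $M_R$ halts within $s(j)$ steps whenever one of the first $j$ checks fails.

The *content* of a cell is its symbol, together with the state if the head is on it. The content of cell $p$ after one step is determined by the contents of cells $p-1,p,p+1$, or of cells $0,1$ if $p=0$. Let $\Gamma_R$ be the finite set of contents that do not include a halting state.

Next, fix a deterministic finite automaton that reads the binary digits of three numbers $a_1,a_2,a_3$ in parallel, starting from digit 0. Its state after $k$ digits *reports* which of the following hold modulo $2^k$:
$$\text{(sum) } a_1+a_2\equiv a_3,\qquad \text{(zero) } a_1\equiv0,\qquad \text{(step) } a_1+1\equiv a_2\not\equiv0 .$$
It only has to store two carries and a few flags.

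Let $\mathbb Y$ be a finite $\tau$-structure and let $\Sigma$ be a system. A *term* is a formal expression from the following table. Here $u,v,z,z_i,p$ are variables of $\Sigma$, $y\in Y$, and $t\in R(\mathbb Y)$. Each row is a *sort*, and the last row gives one sort for each $R\in\tau$. The last column is only a guide, and is made precise in Lemma 5.

| Term | Labels | Intended meaning |
|---|---|---|
| $\mathrm{par}(z)$ | $0,1$ | parity of $z$ |
| $\mathrm{cmp}(u,v)$ | same, next, neither | whether $\nu(v)-\nu(u)$ is 0, 1, or neither |
| $\mathrm{dig}_u(z)$ | $0,1$ | digit number $\nu(u)$ of $z$ |
| $\mathrm{st}_u(z_1,z_2,z_3)$ | states of the automaton | state after $\nu(u)$ digits |
| $\mathrm{in}_u(y,p)$ | $0,1$ | bit $p$ of a word assigned to $y$ |
| $\mathrm{cell}_u(t,z,p)$ | $\Gamma_R$ | content of cell $p$ at time $z$ |

We write $\mathrm{zero}_u(z)$ for "$\mathrm{st}_u(z,z,z)$ reports (zero)", and $\mathrm{step}_u(z,z')$ for "$\mathrm{st}_u(z,z',z)$ reports (step)". Each of the following *rules* is a condition on the labels of finitely many terms. The equations in square brackets are its *premises*.

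- **(R1)** $[z=1]$ $\ \mathrm{par}(z)=1$.
- **(R2)** $[z_1+z_2=z_3]$ $\ \mathrm{par}(z_1)+\mathrm{par}(z_2)\equiv\mathrm{par}(z_3)\pmod 2$, and $\mathrm{st}_u(z_1,z_2,z_3)$ reports (sum).
- **(R3)** If $\mathrm{par}(u)=\mathrm{par}(v)=1$, then $\mathrm{cmp}(u,v)=\text{same}$. If $\mathrm{cmp}(u,v)=\text{same}$ and $\mathrm{cmp}(u,u')=\mathrm{cmp}(v,v')=\text{next}$, then $\mathrm{cmp}(u',v')=\text{same}$.
- **(R4)** $[u_a+u_b=u_{ab}$ for $1\le a<b\le3]$ If $\mathrm{cmp}(u_1,u_2)=\mathrm{cmp}(u_1,u_3)=\text{same}$, then $\mathrm{cmp}(u_a,u_{ab})=\text{next}$ for some $a<b$.
- **(R5)** If $\mathrm{par}(u)=1$, then $\mathrm{dig}_u(z_1)=\mathrm{par}(z_1)$ and $\mathrm{st}_u(z_1,z_2,z_3)$ is the initial state.
- **(R6)** If $\mathrm{cmp}(u,v)=\text{next}$, then $\mathrm{st}_v(z_1,z_2,z_3)$ is the state reached from $\mathrm{st}_u(z_1,z_2,z_3)$ on reading $(\mathrm{dig}_u(z_1),\mathrm{dig}_u(z_2),\mathrm{dig}_u(z_3))$.

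There are two more rules for each $R\in\tau$, in which $t=(t_1,\dots,t_r)$ is an $R$-tuple.

- **(R7)** If $\mathrm{zero}_u(z)$, then $\mathrm{cell}_u(t,z,p)$ has the input symbol $(\mathrm{in}_u(t_1,p),\dots,\mathrm{in}_u(t_r,p))$. It carries the head, in the starting state, if $\mathrm{zero}_u(p)$, and it carries no head otherwise.
- **(R8)** Suppose that $\mathrm{step}_u(z,z')$ and $\mathrm{step}_u(p_0,p_1)$, and put $c_i=\mathrm{cell}_u(t,z,p_i)$ for $i=0,1,2$. If $\mathrm{zero}_u(p_0)$, then $\mathrm{cell}_u(t,z',p_0)$ is the next content of cell 0 determined by $c_0,c_1$. If $\mathrm{step}_u(p_1,p_2)$, then $\mathrm{cell}_u(t,z',p_1)$ is the next content determined by $c_0,c_1,c_2$.

Let $\tau^*$ have one relation symbol for each rule, with one position for each term mentioned in the rule. The $\tau^*$-structure $\mathbb Y[\Sigma]$ has the terms as its vertices. The relation of a rule consists of all lists of terms obtained by substituting variables of $\Sigma$ for the variables of the rule, and a tuple of $R(\mathbb Y)$ for $t$, so that the premises become equations of $\Sigma$. The substitution need not be injective. Note that
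$$\text{if }\mathbb Y\to\mathbb Y'\text{ and }\Sigma\text{ has a }0/1\text{ solution, then }\mathbb Y[\Sigma]\to\mathbb Y'[\mathbf 2].\tag{1}$$

Put $\mathbb A^*=\mathbb A[\mathbf 2]$. The domain of $\mathbb B^*$ is the disjoint union of the sets of labels. The relation of a rule in $\mathbb B^*$ consists of the lists of labels, of the right sorts, that satisfy its condition. Thus $\mathbb Y[\Sigma]\to\mathbb B^*$ if and only if the terms have a *valid labelling*, that is, one that respects sorts and satisfies every substitution instance of every rule.

Both $\mathbb A^*$ and $\mathbb B^*$ are finite. Only $\mathbb B^*$ depends on the sequence $(\mathbb D_j)$.

### 3.2 From solutions to labellings

We first replace an arbitrary instance by one of the form $\mathbb Y[\Sigma]$.

**Lemma 4.** *From a finite $\tau^*$-structure $\mathbb X$ one can compute in logarithmic space a $\tau$-structure $\mathbb Y_{\mathbb X}$ and a system $\Sigma_{\mathbb X}$ such that*

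- *if $\mathbb X\to\mathbb A^*$, then $\mathbb Y_{\mathbb X}\to\mathbb A$ and $\Sigma_{\mathbb X}$ has a $0/1$ solution, and*
- *if $\Sigma_{\mathbb X}$ is solvable, then $\mathbb X\to\mathbb Y_{\mathbb X}[\Sigma_{\mathbb X}]$.*

*Proof.* If a vertex of $\mathbb X$ occurs in positions of two different sorts, then $\mathbb X\not\to\mathbb A^*$. In this case we output $\mathbb A$ and the unsolvable system $z=1$, $z+z=z$.

Otherwise, assign to each non-isolated vertex a term of its sort with fresh arguments. These are fresh variables and, where needed, a fresh vertex or an $R$-tuple of fresh vertices. For each tuple of $\mathbb X$, take a fresh copy of the variables, the premises and the tuple $t$ of the corresponding rule. Then identify the arguments of the $i$-th term of this copy with the arguments assigned to the $i$-th entry of the tuple. The identifications amount to computing connected components, which is possible in logarithmic space [16]. The resulting vertices and tuples form $\mathbb Y_{\mathbb X}$. The resulting variables and premises, with one additional variable, form $\Sigma_{\mathbb X}$.

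Sending each non-isolated vertex to its term, and each isolated vertex to any term, is a homomorphism $\mathbb X\to\mathbb Y_{\mathbb X}[\Sigma_{\mathbb X}]$. A homomorphism $\mathbb X\to\mathbb A[\mathbf 2]$ sends each vertex to a term over $\mathbb A$ and $\mathbf 2$, and each tuple to a substitution instance of its rule. This gives values to the fresh objects that respect the identifications, the tuples and the premises. □

**Lemma 5.** *Let $\Sigma$ be a solvable system with $n$ equations. If $\mathbb Y\to\mathbb D_j$ for all $j\le3^n$, then $\mathbb Y[\Sigma]\to\mathbb B^*$. In particular, $\mathbb A^*\to\mathbb B^*$.*

*Proof.* Fix homomorphisms $h_j\colon\mathbb Y\to\mathbb D_j$, and assign to $y\in Y$ the word $h_1(y)\cdots h_{3^n}(y)000\cdots$. For each $t\in R(\mathbb Y)$, the machine $M_R$ does not halt within $3^n$ steps on the words of $t_1,\dots,t_r$.

Take a solution $w$ as in Lemma 3. Put $k(u)=\nu(w(u))$ if $w(u)\ne0$, and $k(u)=0$ otherwise. Let $[z]_u\in\{0,\dots,2^{k(u)}-1\}$ be the residue of $w(z)$ modulo $2^{k(u)}$. Note that $[z]_u<3^n$. We label the terms as follows.

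- $\mathrm{par}(z)$ and $\mathrm{dig}_u(z)$ are the digits of $w(z)$ with numbers $0$ and $k(u)$.
- If $w(u)$ and $w(v)$ are non-zero, then $\mathrm{cmp}(u,v)$ is "same" when $k(v)=k(u)$ and "next" when $k(v)=k(u)+1$. In all other cases it is "neither".
- $\mathrm{st}_u(z_1,z_2,z_3)$ is the state after $k(u)$ digits of $w(z_1),w(z_2),w(z_3)$.
- $\mathrm{in}_u(y,p)$ is bit number $[p]_u$ of the word of $y$.
- $\mathrm{cell}_u(t,z,p)$ is the content of cell $[p]_u$ at time $[z]_u$ in the run for $t$. It belongs to $\Gamma_R$ because $[z]_u<3^n$.

Rules (R1)–(R3), (R5) and (R6) hold by definition. Rules (R7) and (R8) hold because $\mathrm{zero}_u(z)$ means $[z]_u=0$ and $\mathrm{step}_u(z,z')$ means $[z']_u=[z]_u+1$. For (R4), suppose that $w(u_1),w(u_2),w(u_3)$ have the same finite valuation $i$. Two of the three odd numbers $w(u_a)/2^i$ are congruent modulo 4. Their sum is 2 modulo 4, so the corresponding $w(u_{ab})$ has valuation exactly $i+1$. □

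### 3.3 From labellings to homomorphisms

A valid labelling need not come from a solution of $\Sigma$. It nevertheless contains a long computation, provided that many variables of parity 1 occur together with all their subset sums.

**Lemma 6.** *Let $j,k\ge1$ satisfy $2^k>2s(j)$, and let $d=3^k$. Suppose that $\Sigma$ has variables $z_I$ for $I\subseteq\{1,\dots,d\}$, with the equations $z_I+z_J=z_{I\cup J}$ for all disjoint $I,J$. If $\mathbb Y[\Sigma]$ has a valid labelling with $\mathrm{par}(z_{\{i\}})=1$ for all $i$, then $\mathbb Y\to\mathbb D_j$.*

*Proof.* Say that a variable $v$ has *level* 0 if $\mathrm{par}(v)=1$, and that it has level $i+1$ if $\mathrm{cmp}(u,v)=\text{next}$ for some $u$ of level $i$. We do not need levels to be unique. By (R3) and induction, $\mathrm{cmp}(u,v)=\text{same}$ whenever $u$ and $v$ have a common level.

We claim that every $3^i$-element subset of $\{1,\dots,d\}$ contains a set $I$ such that $z_I$ has level $i$. For $i=0$ this is the hypothesis. For the inductive step, split the set into three equal parts, and find in them sets $I_1,I_2,I_3$ whose variables have level $i$. By (R4), some $z_{I_a\cup I_b}$ has level $i+1$. This proves the claim.

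Hence there are variables $u_0,\dots,u_k$ with $\mathrm{par}(u_0)=1$ and $\mathrm{cmp}(u_i,u_{i+1})=\text{next}$ for $i<k$. Put $u=u_k$ and
$$\rho(z)=\sum_{i<k}2^i\,\mathrm{dig}_{u_i}(z).$$
By (R5) and (R6), $\mathrm{st}_u(z_1,z_2,z_3)$ is the actual state of the automaton after $k$ digits of $\rho(z_1),\rho(z_2),\rho(z_3)$. By (R2), the map $I\mapsto\rho(z_I)$ is therefore additive modulo $2^k$ on disjoint sets. By (R5), each $\rho(z_{\{i\}})$ is odd.

Consider the sets of residues $E_m=\{\rho(z_I):I\subseteq\{1,\dots,m\}\}$. The set $E_{m+1}$ is the union of $E_m$ and a translate of $E_m$ by an odd number. An odd number generates $\mathbb Z/2^k\mathbb Z$, so these sets grow strictly until they contain every residue. Since $d\ge2^k$, there are variables $q_0,\dots,q_{2^k-1}$ with $\rho(q_i)=i$. Then $\mathrm{zero}_u(q_i)$ holds exactly for $i=0$, and $\mathrm{step}_u(q_i,q_{i+1})$ holds for all $i<2^k-1$.

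Assign to $y\in Y$ the word $\mathrm{in}_u(y,q_0)\cdots\mathrm{in}_u(y,q_{2^k-1})000\cdots$. Let $t\in R(\mathbb Y)$, and run $M_R$ on the words of $t_1,\dots,t_r$. By (R7), (R8) and induction on $i$, the label $\mathrm{cell}_u(t,q_i,q_p)$ is the content of cell $p$ at time $i$, whenever $i+p<2^k$ and the machine has not halted before time $i$. At time $i$ the head is on a cell $p\le i$, and no label includes a halting state. Since $2s(j)<2^k$, the machine does not halt within $s(j)$ steps.

Consequently, the $j$-th blocks of the words of $t_1,\dots,t_r$ form a tuple of $R(\mathbb D_j)$. Send each vertex that occurs in a tuple to the $j$-th block of its word, and send the other vertices to any element of $D_j$. This is a homomorphism $\mathbb Y\to\mathbb D_j$. □

The next lemma uses an unsatisfiable formula to force this situation.

**Lemma 7.** *Given a 3-CNF formula $\varphi$ of size $m$ and $k\ge1$, one can compute a system $\Sigma(\varphi,k)$ in space $O(d^2+d\log m)$, where $d=3^k$, such that*

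- *if $\varphi$ is satisfiable, then $\Sigma(\varphi,k)$ has a $0/1$ solution, and*
- *if $\varphi$ is unsatisfiable, $2^k>2s(j)$ and $\mathbb Y[\Sigma(\varphi,k)]\to\mathbb B^*$, then $\mathbb Y\to\mathbb D_j$.*

*Proof.* There is a variable $z_{U,I}$ for each set $U$ of at most $3d$ variables of $\varphi$ and each set $I\subseteq\{0,1\}^U$ with $|I|\le d$. For an assignment $a\in\{0,1\}^U$ we abbreviate $z_{U,\{a\}}$ to $z_a$. The equations are

1. $z_a=1$ for the empty assignment $a$;
2. $z_{U,I}+z_{U,J}=z_{U,I\cup J}$ for disjoint $I,J$ with $|I\cup J|\le d$;
3. $z_{a'}+z_{a''}=z_a$ whenever $a',a''$ are the two extensions of $a$ to one more variable, with domain of size at most $3d$;
4. $z_a+z_a=z_a$ whenever $a$ falsifies a clause whose variables all lie in its domain.

Each variable has a name of $O(d^2+d\log m)$ bits, which gives the space bound. If $\alpha$ satisfies $\varphi$, we obtain a $0/1$ solution by setting $z_{U,I}=1$ exactly when $\alpha|_U\in I$.

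For the second statement, fix a valid labelling and let
$$O_U=\{a\in\{0,1\}^U:\mathrm{par}(z_a)=1\}.$$
If $|O_U|\ge d$ for some $U$, then Lemma 6 applies to $d$ elements of $O_U$, and we are done. So suppose that $|O_U|<d$ for all $U$. We show that $\varphi$ is satisfiable.

By (R1), $|O_\emptyset|=1$. By (R2) and the equations in 4, no member of $O_U$ falsifies a clause contained in $U$. By (R2) and the equations in 3, if $V\subseteq U$, then $b\in O_V$ exactly when $b$ has an odd number of extensions in $O_U$. Hence $|O_V|\le|O_U|$, and in case of equality, restriction is a bijection $O_U\to O_V$.

Start with $V=\emptyset$. As long as $|O_V|$ can be increased by adding at most three variables to $V$, add them. This happens at most $d-2$ times, so every set considered has at most $3d$ elements. For the final $V$, fix $b\in O_V$. For each variable $x$, let $\alpha(x)$ be the value at $x$ of the unique extension of $b$ in $O_{V\cup\{x\}}$.

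Let $C$ be the set of variables of a clause, and let $a$ be the unique extension of $b$ in $O_{V\cup C}$. For $x\in C$, the restriction of $a$ to $V\cup\{x\}$ lies in $O_{V\cup\{x\}}$, so $a(x)=\alpha(x)$. Since $a$ satisfies the clause, so does $\alpha$. □

**Theorem 8.** *Let $\mathbb A$ be a non-empty finite structure, and let $\mathbb D_1,\mathbb D_2,\dots$ be a computable sequence of finite structures with $\mathbb A\to\mathbb D_j$ for all $j$. The finite template $(\mathbb A^*,\mathbb B^*)$ has the following properties.*

1. *If $\mathbb X\to\mathbb A^*$, then $\Sigma_{\mathbb X}$ is solvable and $\mathbb Y_{\mathbb X}\to\mathbb A$.*
2. *If $\Sigma_{\mathbb X}$ is solvable and has $n$ equations, and $\mathbb Y_{\mathbb X}\to\mathbb D_j$ for all $j\le3^n$, then $\mathbb X\to\mathbb B^*$.*
3. *If $\mathbb A^*\to\mathbb S\to\mathbb B^*$, then $\mathrm{CSP}(\mathbb S)$ is NP-hard, or $\mathbb S$ has a pp-power $\mathbb S'$ such that $\mathbb A\to\mathbb S'\to\mathbb D_j$ for every $j$.*

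*Proof.* The first two items follow from Lemmas 4 and 5.

For the third, suppose first that there are a finite $\mathbb Y$ and an index $j$ with $\mathbb Y[\mathbf 2]\to\mathbb S$ and $\mathbb Y\not\to\mathbb D_j$. Fix $k\ge1$ with $2^k>2s(j)$. Since $\mathbb Y$ and $k$ are fixed, the map $\varphi\mapsto\mathbb Y[\Sigma(\varphi,k)]$ is computable in logarithmic space. If $\varphi$ is satisfiable, then by Lemma 7 and (1) its image maps to $\mathbb Y[\mathbf 2]$, and hence to $\mathbb S$. If $\varphi$ is unsatisfiable, then by Lemma 7 its image does not map to $\mathbb B^*$, and hence not to $\mathbb S$. So $\mathrm{CSP}(\mathbb S)$ is NP-hard.

Now suppose that, for every finite $\mathbb Y$, $\mathbb Y[\mathbf 2]\to\mathbb S$ implies $\mathbb Y\to\mathbb D_j$ for all $j$. The vertices of $\mathbb Y[\mathbf 2]$ are

- a set $F$ of terms of the first four sorts, which does not depend on $\mathbb Y$,
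- four terms $\mathrm{in}_u(y,p)$ for each vertex $y$, and
- eight terms $\mathrm{cell}_u(t,z,p)$ for each tuple $t$.

Let $\mathbb S'$ have domain $S^F\times S^4$. For $R\in\tau$ of arity $r$, let $\mathbb T_R$ consist of one $R$-tuple of distinct vertices $y_1,\dots,y_r$. Put $((f_1,g_1),\dots,(f_r,g_r))$ in $R(\mathbb S')$ if $f_1=\dots=f_r$ and some homomorphism $\mathbb T_R[\mathbf 2]\to\mathbb S$ agrees with $f_1$ on $F$ and with each $g_i$ on the four terms of $y_i$. These definitions are primitive positive.

A homomorphism $\mathbb Y[\mathbf 2]\to\mathbb S$ gives a homomorphism $\mathbb Y\to\mathbb S'$. In particular, $\mathbb A\to\mathbb S'$. Conversely, let $\mathbb Y$ be finite and connected, with at least one tuple, and suppose that $\mathbb Y\to\mathbb S'$. All vertices of $\mathbb Y$ receive the same first component, and each instance of a rule involves at most one tuple of $\mathbb Y$. So the witnesses for the individual tuples combine into a homomorphism $\mathbb Y[\mathbf 2]\to\mathbb S$, and therefore $\mathbb Y\to\mathbb D_j$. Thus every finite substructure of $\mathbb S'$ maps to $\mathbb D_j$, and $\mathbb S'\to\mathbb D_j$ by compactness. □

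## 4 Applications and discussion

The first two applications use the same family of templates. A *schedule* is a non-decreasing function $\delta$ on the positive integers, computable in time polynomial in $j$, with integer values $1\le\delta(j)<2^j$. Apply Section 3 to $\mathbb A=\mathbb H$ and $\mathbb D_j=\mathbb H_{\delta(j)}$, writing the elements of $D_j$ with $\ell_j=j$ bits. The machines can be chosen so that $s(j)$ is polynomial in $j$. We denote the resulting template by $(\mathbb H^*,\mathbb B^*_\delta)$.

Let $n(\mathbb X)$ be the number of equations of $\Sigma_{\mathbb X}$. Let $\mathsf{Test}_d$ accept $\mathbb X$ when $\Sigma_{\mathbb X}$ is solvable and $\mathbb Y_{\mathbb X}\to\mathbb H_d$. Neither $\mathbb H^*$ nor $\mathsf{Test}_d$ depends on $\delta$. By Theorem 8,
$$\text{if } d\ge\delta\big(3^{n(\mathbb X)}\big),\text{ then }\mathsf{Test}_d\text{ answers }\mathrm{PCSP}(\mathbb H^*,\mathbb B^*_\delta)\text{ correctly on }\mathbb X.\tag{2}$$

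### 4.1 Parallel algorithms

**Theorem 9.** *There is a finite template $(\mathbb A,\mathbb B)$ such that $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is in $\mathrm{NC}^2$, and $\mathrm{CSP}(\mathbb S)$ is P-hard for every structure $\mathbb S$ with $\mathbb A\to\mathbb S\to\mathbb B$.*

*Proof.* Take $(\mathbb H^*,\mathbb B^*_\delta)$ for the schedule $\delta(j)=1+\lfloor\log\log(j+1)\rfloor$. On an input $\mathbb X$ of size $m$ we have $n(\mathbb X)=O(m)$. By (2), it is enough to run $\mathsf{Test}_d$ with some $d=O(\log m)$. Computing $\mathbb Y_{\mathbb X}$ and $\Sigma_{\mathbb X}$ and deciding solvability are in $\mathrm{NC}^2$ by Lemmas 4 and 3. By Lemma 2, deciding $\mathbb Y_{\mathbb X}\to\mathbb H_d$ takes $d$ rounds of propagation, each of depth $O(\log m)$. So the problem is in $\mathrm{NC}^2$.

Let $\mathbb S$ be a sandwich. If $\mathrm{CSP}(\mathbb S)$ is NP-hard, then it is P-hard. Otherwise, Theorem 8 gives a pp-power $\mathbb S'$ with $\mathbb H\to\mathbb S'\to\mathbb H_{\delta(j)}$ for all $j$. Since $\delta$ is unbounded, Lemma 2 yields $\mathrm{CSP}(\mathbb S')=\mathrm{CSP}(\mathbb H)$. This P-complete problem reduces to $\mathrm{CSP}(\mathbb S)$. □

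**Corollary 10.** *Unless $\mathrm{NC}=\mathrm P$, there is a finite promise CSP in NC that has no sandwich with a CSP in NC.*

### 4.2 Intermediate problems

By letting the schedule alternate between growing and standing still, we can carry out Ladner's delayed diagonalisation [11] inside one finite template.

**Theorem 11.** *If $\mathrm P\not\subseteq\mathrm{polyL}$, then there is a finite template whose promise CSP is in P, is not P-hard, and is not in polyL. In particular, it is not in NC.*

*Proof.* For every schedule $\delta$, the problem $\mathrm{PCSP}(\mathbb H^*,\mathbb B^*_\delta)$ is in P. Indeed, by Theorem 8 we may accept exactly when $\Sigma_{\mathbb X}$ is solvable and $\mathbb Y_{\mathbb X}\to\mathbb H$.

The hypothesis implies that $\mathrm{CSP}(\mathbb H)\notin\mathrm{polyL}$. So every polylogarithmic-space algorithm gives a wrong answer to $\mathrm{CSP}(\mathbb H)$ on instances with arbitrarily many vertices. For an instance $\mathbb Y$, let $\varphi_{\mathbb Y}$ be the corresponding Horn formula, and put
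$$j(\mathbb Y)=\lceil\log(|Y|+3)\rceil,\qquad k_i(\mathbb Y)=i\lceil\log j(\mathbb Y)\rceil+2,\qquad G_i(\mathbb Y)=\mathbb Y\big[\Sigma(\varphi_{\mathbb Y},k_i(\mathbb Y))\big].$$
For fixed $i$, the number $3^{k_i(\mathbb Y)}$ is polylogarithmic in $|Y|$. By Lemma 7, $G_i$ is computable in polylogarithmic space. It does not depend on $\delta$.

Let $N_1,N_2,\dots$ be an effective list of halting polylogarithmic-space algorithms in which every language in polyL is decided infinitely often. Let $F_1,F_2,\dots$ be an effective list of all clocked logarithmic-space transducers. For fixed $i$ and $d$, both $N_i\circ G_i$ and $\mathsf{Test}_d\circ F_i$ are computable in polylogarithmic space. (We read a malformed output of $F_i$ as a fixed instance.)

We define $\delta$ by a process that counts its steps and goes through phases $1,1',2,2',\dots$. If step $j$ belongs to an unprimed phase, put $\delta(j)=2^j-1$. Otherwise put $\delta(j)=\delta(j-1)$.

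- *Phase $i$.* Let $j_0$ be the first step of the phase. Search for an instance $\mathbb Y$ with $j(\mathbb Y)\ge j_0$ on which $N_i\circ G_i$ answers $\mathrm{CSP}(\mathbb H)$ wrongly. Then wait until step $j(\mathbb Y)$ has passed.
- *Phase $i'$.* Let $d$ be the current value of $\delta$. Search for an instance $\mathbb Y$ on which $\mathsf{Test}_d\circ F_i$ answers $\mathrm{CSP}(\mathbb H)$ wrongly. Then wait until step $3^{n(F_i(\mathbb Y))}$ has passed.

Every search succeeds, so every phase ends. Simulating $j$ steps computes $\delta(j)$, so $\delta$ is a schedule. Fix $c$ with $s(j)\le j^c$ for all $j\ge2$.

Suppose that $\mathrm{PCSP}(\mathbb H^*,\mathbb B^*_\delta)$ is in polyL. Then it is solved by some $N_i$ with $i\ge c$. Let $\mathbb Y$ be the instance found in phase $i$, and let $j=j(\mathbb Y)$. Step $j$ belongs to that phase, so $\delta(j)=2^j-1\ge|Y|$. Moreover, $2^{k_i(\mathbb Y)}\ge4j^i>2s(j)$.

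If $\mathbb Y\to\mathbb H$, then $G_i(\mathbb Y)\to\mathbb H^*$ by Lemma 7 and (1). If $\mathbb Y\not\to\mathbb H$, then $\varphi_{\mathbb Y}$ is unsatisfiable and $\mathbb Y\not\to\mathbb H_{\delta(j)}$ by Lemma 2, so $G_i(\mathbb Y)\not\to\mathbb B^*_\delta$ by Lemma 7. In both cases $N_i\circ G_i$ is correct on $\mathbb Y$, a contradiction.

Finally, suppose that the problem is P-hard. Then some $F_i$ reduces $\mathrm{CSP}(\mathbb H)$ to it. Let $d$ and $\mathbb Y$ be as in phase $i'$, and put $\mathbb X=F_i(\mathbb Y)$. The waiting ensures that $\delta(3^{n(\mathbb X)})\le d$. By (2), $\mathsf{Test}_d\circ F_i$ is correct on $\mathbb Y$, again a contradiction. □

### 4.3 Polynomial time

The templates above are not counterexamples to the original conjecture. Consider the structures $\mathbb X$ such that $\Sigma_{\mathbb X}$ is solvable and $\mathbb Y_{\mathbb X}\to\mathbb H$. By the construction in Lemma 4, they form a class closed under inverse homomorphisms and disjoint unions. Their disjoint union is a sandwich whose CSP is in P.

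For other sequences, however, the conjecture has to supply one algorithm where only a family of algorithms is given.

**Corollary 12.** *Let $\mathbb A$ and $(\mathbb D_j)$ be as in Theorem 8. Suppose that one algorithm, given $j$, solves $\mathrm{PCSP}(\mathbb A,\mathbb D_j)$ on inputs of size $m$ in time $f(j)m^c$, where $f$ is computable and $c$ is a constant. If the sandwich conjecture holds, then there is a single structure $\mathbb U$ with $\mathrm{CSP}(\mathbb U)$ in P and $\mathbb A\to\mathbb U\to\mathbb D_j$ for all $j$.*

*Proof.* If P = NP, take $\mathbb U=\mathbb A$. Assume now that $\mathrm P\ne\mathrm{NP}$. By increasing $f$ we may assume that it is positive and time-constructible. Let $\gamma(i)$ be the largest $j\ge1$ with $3^{f(2)+\dots+f(j)}\le i$. The function $\gamma$ is computable, non-decreasing and onto the positive integers.

Apply Theorem 8 to the sequence $(\mathbb D_{\gamma(i)})_{i\ge1}$. To solve the resulting problem on $\mathbb X$, test $\Sigma_{\mathbb X}$ for solvability, and run the given algorithm on $\mathbb Y_{\mathbb X}$ for each $j\le\gamma(3^{n(\mathbb X)})$. The corresponding values $f(j)$ add up to at most $f(1)+n(\mathbb X)$, so this takes polynomial time. The conjecture now gives a sandwich $\mathbb S$ with $\mathrm{CSP}(\mathbb S)$ in P. This CSP is not NP-hard, so we can take for $\mathbb U$ the pp-power given by Theorem 8. □

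For example, by the algorithm of Bulatov and Dalmau [8], the corollary applies to the list of all finite structures that have a Mal'tsev polymorphism and admit a homomorphism from $\mathbb A$. A positive answer to the next question would refute the conjecture.

**Question 13.** *Are there $\mathbb A$ and $(\mathbb D_j)$ satisfying the running-time hypothesis of Corollary 12 that have no common sandwich with a CSP in P?*

The technique is complete for first-order logic [13] and, unless $\mathrm{NC}^2=\mathrm P$, it is incomplete for $\mathrm{NC}^2$. Our algorithm uses determinants, so it says nothing about the smaller classes that occur for finite-domain CSPs [1, 6].

**Question 14.** *Does every finite promise CSP in L have a sandwich whose CSP is in L? Does the same hold for NL?*
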